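# Reflected UAS at High Temperature: A Gibbs Law for the CTMC and Worst-Case Delay on Balanced Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subedi showed that the reflected ODE of Reflected UAS routing has a convex potential $H$, and that descent of $H$ does not transfer to the queue-length CTMC. We prove that $H$ transfers in another way: the stationary law is approximately proportional to $e^{-H}$. The result holds for service-rate exponent $\beta=1$ and inverse temperature $\alpha\le\mu_*$, where $\mu_*$ is the smallest service rate. On every subcritical network of dispatchers and $N$ heterogeneous exponential servers, with total arrival rate $\lambda$ and capacity $\Lambda$, the error in relative entropy is at most $(2N\alpha+\Lambda-\lambda)/\mu_*$. No spectral gap or symmetry is needed.

We then determine the worst-case mean queue length per server over large connected networks at load $1-\varepsilon$. We assume bounded service rates, priors that load all servers equally, and prior link flows bounded below. Up to constants, the worst case is $\min\{\varepsilon^{-1},(\alpha\varepsilon)^{-1/3}+\alpha/\varepsilon\}$. It is minimized at $\alpha\asymp\sqrt\varepsilon$, where it has order $\varepsilon^{-1/2}$. For hard shortest-queue routing it has order $\varepsilon^{-1}$.

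## 1. Introduction

A deterministic surrogate is useful to the extent that it says something about the Markov chain it replaces. Fluid arguments transfer stability [8], but they rarely give a stationary law or a mean delay. For Reflected UAS, a softmax routing rule, Subedi [19] showed that the surrogate is a reflected gradient flow of a convex potential $H$. That paper also showed that the generator applied to $H$ contains a boundary term that blocks the direct lift. Its drift inequality therefore uses a different function, and the stochastic meaning of $H$ is left open.

Our first result supplies that meaning. Theorem 3.3 considers any lattice chain with bounded positive birth and death rates whose drift is a diagonally scaled negative gradient of a coercive convex function $H$. It bounds the free-energy gap between the stationary law and the Gibbs measure $e^{-H}/Z$ by a sum of explicit one-coordinate terms. Equality holds for the M/M/1 queue. For Reflected UAS with $\beta=1$ and $\alpha\le\mu_*$, the generator calculation that failed as a stability proof bounds exactly these terms (Theorem 4.2). The entropy error per server is small at high temperature and high load, whatever the size and shape of the network.

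Our second result concerns the choice of temperature. When the priors load all servers equally, the surrogate predicts an empty system for every $\alpha$, so it cannot guide this choice. Theorem 5.4 gives the worst-case delay over connected networks of this kind, with bounded rates and link flows bounded below, up to constant factors. Small $\alpha$ allows large fluctuations. Large $\alpha$ lets noise create a slope in the queue profile, which accumulates across the network. The two effects balance at $\alpha\asymp\sqrt\varepsilon$. On some networks, soft routing then improves on hard routing by a factor of order at least $\varepsilon^{-1/2}$.

The closest results on steady-state approximation use Stein's method [11, 5]. They rely on derivative bounds for a Poisson equation, whose constants generally depend on the dimension and the rate of ergodicity. Durmus, Majewski and Miasojedow [9] showed for Langevin Monte Carlo that convexity alone can control an entropy error. Their argument uses the Gaussian steps of that algorithm. Our lattice argument combines the transport proof of entropy inequalities [7] with the subgradient-box estimate from the discrete Alexandrov maximum principle [13].

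For queues on graphs, asymptotic optimality of shortest-queue routing is known under connectivity conditions that force degrees to grow [14]. Sparse graphs have been studied more fully in models without departures [16, 3]. In particular, Okechukwu [15] analyzes a smoothed threshold rule whose gap on regular graphs is controlled by the Gaussian free field. The exponent $1/3$ is familiar from area-tilted random walks above a wall [12]. Our setting has departures, a nonlinear rule and no symmetry, and the additional term $\alpha/\varepsilon$ is then unavoidable.

Section 2 defines the model; Section 3 proves the lifting inequality; Section 4 applies it to Reflected UAS; Section 5 derives the worst-case delay.

## 2. Model and Main Questions

### 2.1 Routing Law

There are $N$ exponential servers with rates $\mu_i>0$ and finitely many dispatchers. Dispatcher $d$ receives a Poisson stream of rate $\lambda_d>0$ and has a *prior* $b_d$, which is a probability vector on the servers. A pair $(d,i)$ with $b_{di}>0$ is a *link*, and its *flow* is $f_{di}:=\lambda_db_{di}$. Every server has at least one link. Write
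$$
\lambda:=\sum_d\lambda_d,\qquad \Lambda:=\sum_i\mu_i,\qquad \mu_*:=\min_i\mu_i,\qquad |q|:=\sum_iq_i .
$$

In state $q$, dispatcher $d$ sends an arrival to server $i$ with probability
$$
p_{di}(q):=\frac{b_{di}e^{-\alpha q_i/\mu_i}}{W_d(q)},\qquad W_d(q):=\sum_jb_{dj}e^{-\alpha q_j/\mu_j}.
$$
Queue $i$ thus grows at rate $r_i(q):=\sum_d\lambda_dp_{di}(q)$ and shrinks at rate $\mu_i\mathbf 1_{\{q_i>0\}}$. With one dispatcher and $b_i\propto\mu_i^\gamma e^{-\alpha c/\mu_i}$, this is the rule of [19] with $\beta=1$ and arbitrary $\gamma,c$.

The network is *subcritical* if there are probability vectors $b'_d$, supported on the links of $d$, with $\sum_d\lambda_db'_{di}<\mu_i$ for all $i$. For one dispatcher this means $\lambda<\Lambda$.

### 2.2 Deterministic Surrogate and Gibbs Measure

The network version of the potential in [19] is
$$
H(q):=|q|+\sum_d\frac{\lambda_d}{\alpha}\log W_d(q),\qquad \partial_iH(q)=1-\frac{r_i(q)}{\mu_i}. \tag{2.1}
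$$
It is convex, $H(0)=0$, and the surrogate has interior drift $-\mu_i\partial_iH$. Let $D(\cdot\|\cdot)$ denote relative entropy. Jensen's inequality gives
$$
\log W_d(q)\ge-\alpha\sum_ib'_{di}q_i/\mu_i-D(b'_d\|b_d),
$$
so $H$ grows at least linearly on a subcritical network. The *Gibbs measure*
$$
\nu(dy):=Z^{-1}e^{-H(y)}\,dy,\qquad y\in\mathbb R_+^N,
$$
is therefore well defined. Its modes are the equilibria of the reflected ODE. The first question is how close $\nu$ is to the stationary law of the CTMC.

### 2.3 Balanced Networks

For $\kappa\ge1$ and $0<\varepsilon\le1/2$, let $\mathcal N_\kappa(\varepsilon)$ be the class of networks such that:

1. the bipartite graph of links is connected;
2. $\sum_df_{di}=(1-\varepsilon)\mu_i$ for every $i$;
3. $1\le\mu_i\le\kappa$ for every server, and $f_{di}\ge1/\kappa$ for every link.

Each server then has at most $\kappa^2$ links, while a dispatcher may have any number. Condition 2 gives $\partial_iH(0)=\varepsilon$, so the ODE equilibrium is $0$.

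On this class we also allow $\alpha=\infty$. This means joining a linked server with the least $q_i/\mu_i$, with ties broken uniformly. For equal service rates it is both join-the-shortest-queue and the JSSQ baseline of [19]. The second question is which $\alpha$ gives the best guarantee on $\mathcal N_\kappa(\varepsilon)$.

## 3. Lifting a Convex Potential

In this section $H$ is any convex $C^1$ function on $\mathbb R_+^N$ with $Z:=\int_{\mathbb R_+^N} e^{-H}<\infty$, and $\nu:=e^{-H}/Z$. Fix constants $m_i>0$ and bounded functions $u_i,v_i:\mathbb Z_+^N\to(0,\infty)$ with
$$
v_i(q)-u_i(q)=\partial_iH(q).
$$
Consider the CTMC with generator
$$
(\mathcal Lf)(q)=\sum_im_i\Big(u_i(q)[f(q+e_i)-f(q)]+v_i(q)\mathbf 1_{\{q_i>0\}}[f(q-e_i)-f(q)]\Big).
$$
The model of Section 2 has $m_i=\mu_i$, $u_i=r_i/\mu_i$ and $v_i=1$.

### 3.1 Stability

We use the weighted quadratic $V(q):=\sum_iq_i^2/(2m_i)$ of [19]. It satisfies
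$$
(\mathcal LV)(q)=-\sum_iq_i(v_i-u_i)+\frac12\sum_i\big(u_i+v_i\mathbf 1_{\{q_i>0\}}\big). \tag{3.1}
$$

**Proposition 3.1.** *The CTMC has a unique stationary law $\pi$, which has full support and a finite third moment. If $Q\sim\pi$ and $f$ is $\pi$-integrable, then $\mathcal Lf$ is $\pi$-integrable and $\mathbb E\,\mathcal Lf(Q)=0$.*

*Proof.* The chain is irreducible. An integrable log-concave function decays exponentially, so $H(q)\ge c_0|q|-C_0$ with $c_0>0$. Convexity gives $q\cdot\nabla H(q)\ge H(q)-H(0)$. Hence (3.1) gives $\mathcal LV\le-c_0|q|+C_1$.

The jumps of $V$ are $O(1+|q|)$, so $\mathcal L(V^2)\le-c_1|q|^3+C_2$ with $c_1>0$. The Foster–Lyapunov criterion gives positive recurrence and the moment bound. The last assertion follows by summing the global balance equations against $f$. The sums converge absolutely because the rates are bounded. $\square$

Taking $f(q)=q_i$ gives
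$$
\mathbb E\big[v_i(Q)\mathbf 1_{\{Q_i=0\}}\big]=\mathbb E\,\partial_iH(Q). \tag{3.2}
$$

### 3.2 A Scalar Inequality

For $t,u,v>0$ define
$$
\omega(t):=t-1-\log t\ge0,\qquad \Psi(u,v):=\int_0^1\omega\big(u+\tau(v-u)\big)\,d\tau .
$$

**Proposition 3.2.** *For $u,v>0$ and $x^-<x^+$,*
$$
\log\int_{x^-}^{x^+}e^{-(v-u)x}\,dx\le ux^+-vx^--\frac{u+v}2+\Psi(u,v).
$$
*Moreover, $\Psi(u,1)\le(1-u)^2/2$.*

*Proof.* By continuity we may assume $u\ne v$. With $\ell=x^+-x^-$, the integral equals
$$
e^{ux^+-vx^-}\cdot\frac{e^{-u\ell}-e^{-v\ell}}{v-u}.
$$
The fraction is largest at $\ell=\log(v/u)/(v-u)$. Its logarithm there is
$$
-\frac{v\log v-u\log u}{v-u}=\Psi(u,v)-\frac{u+v}2 .
$$

For $u=1-g\le1$, the power series of $\omega$ gives $\Psi(u,1)=\sum_{k\ge2}g^k/(k(k+1))\le g^2/2$. For $u\ge1$, use $\omega(t)\le(t-1)^2/2$ on $[1,\infty)$. $\square$

### 3.3 The Lifting Inequality

**Theorem 3.3.** *Under the assumptions of this section,*
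$$
\sum_q\pi(q)\log\pi(q)+\mathbb EH(Q)+\log Z\le\sum_i\mathbb E\Big[\Psi\big(u_i(Q),v_i(Q)\big)-\tfrac12\partial_iH(Q)\Big]. \tag{3.3}
$$

*Proof.* Both $\nu$ and $\pi$ have finite second moments, and $\nu$ has a density. Apply Brenier's theorem [6; 20, Theorems 2.9 and 2.12] with the inner product $\sum_ix_iy_i/m_i$. It gives a map $T$ pushing $\nu$ forward to $\pi$, and a convex $\pi$-integrable function $\varphi$, such that for $\nu$-almost every $y$,
$$
\varphi(q')\ge\varphi(Ty)+\sum_i\frac{y_i\,(q'_i-(Ty)_i)}{m_i}\qquad\text{for all }q'. \tag{3.4}
$$
Since $\pi$ has full support, $\varphi$ is finite on $\mathbb Z_+^N$.

Fix $q\in\mathbb Z_+^N$ and set
$$
x_i^+:=m_i[\varphi(q+e_i)-\varphi(q)]-q_i,\qquad
x_i^-:=\begin{cases}m_i[\varphi(q)-\varphi(q-e_i)]-q_i,&q_i>0,\\0,&q_i=0.\end{cases}
$$
Use (3.4) with $q'=q\pm e_i$, and use $y_i\ge0$ when $q_i=0$. Up to a null set, the cell $\{y\in\mathbb R_+^N:Ty=q\}$ lies in the box $q+\prod_i[x_i^-,x_i^+]$. The cell has $\nu$-measure $\pi(q)>0$, so $x_i^-<x_i^+$.

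On the cell, convexity gives $H(y)\ge H(q)+\nabla H(q)\cdot(y-q)$. Integrating, and then enlarging the cell to the box, yields
$$
\pi(q)\le\frac{e^{-H(q)}}Z\prod_i\int_{x_i^-}^{x_i^+}e^{-(v_i-u_i)x}\,dx. \tag{3.5}
$$
The same endpoints appear in the generator:
$$
\mathcal L(\varphi-V)(q)=\sum_i\Big[u_ix_i^+-v_ix_i^--\frac{u_i+v_i}2+\frac{v_i}2\mathbf 1_{\{q_i=0\}}\Big].
$$
Take logarithms in (3.5) and apply Proposition 3.2 to each factor:
$$
\log\pi(q)+H(q)+\log Z\le\mathcal L(\varphi-V)(q)+\sum_i\Big[\Psi(u_i,v_i)-\frac{v_i}2\mathbf 1_{\{q_i=0\}}\Big].
$$

Now average over $\pi$. The left side is integrable, because $\pi$ has a finite mean and $\nabla H$ is bounded on the lattice. The generator term has mean zero by Proposition 3.1, and (3.2) converts the last term. $\square$

**Remark 3.4.** For an M/M/1 queue with load $\rho$, take $u=\rho$, $v=1$ and $H(q)=(1-\rho)q$. Both sides of (3.3) equal $\rho+\rho\log\rho/(1-\rho)$. In general, the proof handles the boundary because the wall of the orthant supplies the side of the box that the missing service jump would have supplied.

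## 4. Gibbs Law for Reflected UAS

We return to a subcritical network with finite $\alpha$. Put
$$
g_i:=\partial_iH=1-u_i,\qquad \varepsilon_0:=\max_ig_i(0)\in(0,1),\qquad \chi(x):=e^{-x}+x-1 .
$$
By (3.2), $\mathbb Eu_i(Q)\le1$ and $\sum_i\mu_i\mathbb P(Q_i=0)=\Lambda-\lambda$.

### 4.1 Generator Calculation

The inequality $\log t\le t-1$ gives
$$
H(q+z)-H(q)=\sum_iz_i+\sum_d\frac{\lambda_d}\alpha\log\sum_ip_{di}(q)e^{-\alpha z_i/\mu_i}
\le\sum_i\Big[g_i(q)z_i+\frac{r_i(q)}\alpha\chi\Big(\frac{\alpha z_i}{\mu_i}\Big)\Big]. \tag{4.1}
$$
Also, $\chi(x)\le x^2/2$ for $x\ge0$, and $\chi(x)\le x^2$ for $-1\le x\le0$.

**Proposition 4.1.** *If $\alpha\le\mu_*$, then*
$$
\frac{\mu_*}2\sum_i\mathbb E\,g_i(Q)^2\le\frac32N\alpha+\varepsilon_0(\Lambda-\lambda).
$$

*Proof.* Apply (4.1) with $z=\pm e_i$:
$$
\mathcal LH\le\sum_i\Big[-\mu_ig_i^2+\mu_ig_i\mathbf 1_{\{q_i=0\}}+\alpha\big(u_i^2/2+u_i\big)\Big].
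$$
The middle term contains the boundary obstruction of [19]. If $q_i=0$, then $p_{di}(q)\ge b_{di}$ because $W_d\le1$, and so $g_i(q)\le\varepsilon_0$. The middle terms therefore have total mean at most $\varepsilon_0(\Lambda-\lambda)$.

Since $u_i^2=g_i^2+2u_i-1$, we have $\mathbb E(u_i^2/2+u_i)\le\mathbb Eg_i^2/2+3/2$. The claim follows from $\mathbb E\mathcal LH=0$ and $\mu_i-\alpha/2\ge\mu_*/2$. $\square$

To compare a lattice law with a density, let $\xi$ be uniform on $[0,1)^N$ and independent of $Q$. Let $\tilde\pi$ be the law of $Q+\xi$. Rounding down recovers $Q$.

**Theorem 4.2.** *On every subcritical network, if $0<\alpha\le\mu_*$, then*
$$
D(\tilde\pi\,\|\,\nu)\le\mathcal E:=\frac{2N\alpha+\varepsilon_0(\Lambda-\lambda)}{\mu_*}.
$$
*In particular, $\mathcal E\le N(2\alpha+\kappa\varepsilon^2)$ on $\mathcal N_\kappa(\varepsilon)$.*

*Proof.* We have $D(\tilde\pi\|\nu)=\sum_q\pi(q)\log\pi(q)+\mathbb EH(Q+\xi)+\log Z$. By (4.1),
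$$
\mathbb EH(Q+\xi)\le\mathbb EH(Q)+\frac12\sum_i\mathbb Eg_i+\frac{N\alpha}{6\mu_*}.
$$
The middle term cancels the last term of (3.3). With Proposition 3.2, this leaves
$$
D(\tilde\pi\|\nu)\le\frac12\sum_i\mathbb Eg_i^2+\frac{N\alpha}{6\mu_*}.
$$
Now apply Proposition 4.1. $\square$

### 4.2 Stationary Law and Mean Delay

Let $\nu_\delta\propto e^{-H(y)-\delta|y|}$ whenever this function is integrable, and put $M(\delta):=\int|y|\,\nu_\delta(dy)$. On a balanced network, $\nu_\delta$ exists for all $\delta>-\varepsilon$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2:*

1. *The total variation distance between $\tilde\pi$ and $\nu$ is at most $\sqrt{\mathcal E/2}$.*
2. *If $\mathcal E\le1/2$, then $\big|\mathbb E|Q|+N/2-M(0)\big|\le3\sqrt{\mathcal E}\,M(0)$.*
3. *For $\delta>0$, with the upper bound asserted when $\nu_{-\delta}$ exists,*
$$
M(\delta)-\mathcal E/\delta\;\le\;\mathbb E|Q|+N/2\;\le\;M(-\delta)+\mathcal E/\delta. \tag{4.2}
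$$

*Proof.* Part 1 is Pinsker's inequality. The other parts use the entropy inequality
$$
\int F\,d\tilde\pi\le\mathcal E+\log\int e^F\,d\nu .
$$
For part 3, take $F=\pm\delta|y|$. The function $\delta\mapsto\log\int e^{-\delta|y|}d\nu$ has derivative $-M(\delta)$, and $M$ is nonincreasing. This gives (4.2).

For part 2, the variable $X=|y|/M(0)$ is nonnegative, has mean one, and has a log-concave density under $\nu$ [17]. Such a variable satisfies $\mathbb EX^k\le k!$ [4]. Hence $\log\mathbb Ee^{\theta X}\le\theta+2\theta^2$ for $|\theta|\le1/2$. Take $F=\pm\sqrt{\mathcal E/2}\,X$. $\square$

For fixed servers, the errors in parts 1 and 2 vanish as $\alpha\to0$ and $\lambda\to\Lambda$, at any relative speed and for any priors. On $\mathcal N_\kappa(\varepsilon)$ they vanish even for growing networks, provided $N(\alpha+\varepsilon^2)\to0$. The error per server in (4.2) does not grow with $N$ at all. Little's law turns these statements into bounds on mean delay.

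### 4.3 Link Representation

Put $s_i:=y_i/\mu_i$, and give each dispatcher an auxiliary variable $t_d\in\mathbb R$. For $x=(s,t)$ and a link $e=(d,i)$, write $\nabla_ex:=s_i-t_d$. Define the convex function
$$
U(x):=\sum_e\frac{f_e}\alpha\,\chi(\alpha\nabla_ex).
$$

**Proposition 4.4.** *The measure $\nu$ is the $y$-marginal of the density proportional to*
$$
\exp\Big(-U(x)-\sum_ig_i(0)y_i\Big)\mathbf 1_{\{y\ge0\}}.
$$

*Proof.* The terms of $U$ that involve $t_d$ sum to
$$
\frac{\lambda_d}\alpha\big(W_d(y)e^{\alpha t_d}-\alpha t_d-1\big)+\sum_if_{di}s_i.
$$
Shift $t_d$ by $\alpha^{-1}\log W_d(y)$. The integral over $t_d$ is then a constant times $W_d(y)^{-\lambda_d/\alpha}\exp(-\sum_if_{di}s_i)$. Multiply over $d$ and use $\sum_df_{di}/\mu_i=1-g_i(0)$. $\square$

Given $t$, the coordinates $y_i$ are independent. In the one-dispatcher model, $\nu$ is therefore a mixture of product measures over a single scalar. This is a stochastic counterpart of the scalar consistency equation of [19].

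## 5. Worst-Case Delay on Balanced Networks

On $\mathcal N_\kappa(\varepsilon)$, for every $\alpha\in(0,\infty]$,
$$
\sum_iq_i\big(1-r_i(q)/\mu_i\big)\ge\varepsilon|q|.
$$
For finite $\alpha$ this follows from convexity of $H$. For $\alpha=\infty$ it holds because a minimum is at most a prior average. In that case the moment argument of Proposition 3.1 still applies, and the stationary law is unique because $0$ is accessible from every state. So (3.1) gives
$$
\mathbb E|Q|\le N/\varepsilon. \tag{5.1}
$$
This is also the order of static random routing.

### 5.1 Upper Bound

We use four published inequalities.

- **Prékopa [17].** Marginals of log-concave functions are log-concave.
- **Brascamp–Lieb, in Ball's form [2].** Suppose unit vectors $n_e\in\mathbb R^k$ and weights $c_e>0$ satisfy $\sum_ec_en_en_e^\top=I$. Then $\int\prod_eh_e(n_e\cdot w)^{c_e}dw\le\prod_e(\int h_e)^{c_e}$ for all integrable $h_e\ge0$.
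- **Gaussian correlation [18].** A centered Gaussian measure satisfies $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ for closed symmetric convex sets $A,B$.
- **Sudakov–Fernique [1].** If centered Gaussian vectors satisfy $\operatorname{Var}(X_j-X_k)\le\operatorname{Var}(X'_j-X'_k)$ for all $j,k$, then $\mathbb E\max_jX_j\le\mathbb E\max_jX'_j$.

In this subsection $C$ denotes constants that depend only on $\kappa$.

**Proposition 5.1.** *Every network in $\mathcal N_\kappa(\varepsilon)$ satisfies, for all $\alpha>0$,*
$$
\frac{\mathbb E|Q|}N\le C\Big[(\alpha\varepsilon)^{-1/3}+\frac\alpha\varepsilon+\frac1{N\varepsilon}\Big].
$$

*Proof.* By (5.1) we may assume $\varepsilon^2\le\alpha\le1$. Then $\mathcal E\le CN\alpha$. By (4.2), it suffices to bound $M(-\varepsilon/2)$.

Put $\theta:=\varepsilon/2$ and $S:=\sum_i\mu_is_i$. By Proposition 4.4, $M(-\varepsilon/2)=\mathbb E_\theta S$, where $\mathbb P_\theta$ has density proportional to $e^{-U-\theta S}\mathbf 1_{\{s\ge0\}}$.

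*Step 1: pinning.* The link graph has $n\le CN$ vertices and at most $CN$ edges. Traversing a spanning tree gives a walk of $2n-2$ steps that visits every vertex. Fix an integer $\ell\ge1$, and cut the walk into $J\le1+2n/\ell$ segments of at most $\ell$ steps. Let $R$ be the set of their starting vertices. For $z\in\mathbb R^R$ and $\vartheta\in\{0,\theta\}$, define
$$
e^{-\Phi_\vartheta(z)}:=\int_{x_R=z}e^{-U-\vartheta S}\mathbf 1_{\{s\ge0\}}\,dx_{R^c}.
$$
By Prékopa's theorem, $\Phi_\theta$ is convex. Under $\mathbb P_\theta$, the density of $x_R$ is proportional to $e^{-\Phi_\theta}$.

We use a standard property of log-concave densities [10], with its short proof. Let $\Phi_\theta(z_0)<\infty$ and $0<\tau<1$. Substituting $\tau z+(1-\tau)z_0$ in the normalizing integral and using convexity gives
$$
1\ge\tau^{|R|}\,\mathbb E_\theta\exp\big((1-\tau)[\Phi_\theta(x_R)-\Phi_\theta(z_0)]\big).
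$$
Jensen's inequality and $\tau\uparrow1$ give $\mathbb E_\theta\Phi_\theta(x_R)\le\Phi_\theta(z_0)+|R|$.

Next, $e^{\Phi_\theta-\Phi_0}=\mathbb E_\theta[e^{\theta S}\mid x_R]$. Another use of Jensen's inequality yields
$$
\theta\,\mathbb E_\theta S\le J+\Phi_\theta(z_0)-\inf_z\Phi_0(z). \tag{5.2}
$$

*Step 2: lower bound on $\Phi_0$.* On vectors that vanish on $R$, the form $\alpha\sum_ef_e(\nabla_ex)^2$ is positive definite. Let $G$ be the Gaussian field on this space with density
$$
Z_G^{-1}\exp\Big(-\frac\alpha2\sum_ef_e(\nabla_ex)^2\Big).
$$
Choose linear coordinates $w\in\mathbb R^k$, where $k=n-|R|$, in which the form equals $\|w\|_2^2$. Then $dx_{R^c}=Z_G(2\pi)^{-k/2}dw$, and
$$
\sqrt{\alpha f_e}\,\nabla_ex=\sqrt{c_e}\,n_e\cdot w,\qquad \sum_ec_en_en_e^\top=I,
$$
with unit vectors $n_e$. In particular, $0\le c_e\le1$ and $\sum_ec_e=k$. A nonzero boundary value $z$ only adds a constant to each $\nabla_ex$.

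In the integral defining $\Phi_0(z)$, drop the indicator. Also drop the factors with $c_e=0$, which are at most one. Each remaining factor has the form $h_e(n_e\cdot w)^{c_e}$, where
$$
h_e(\tau)=\exp\big(-k_e\,\chi(\tau/\sqrt{k_e}+\text{const})\big),\qquad k_e:=\frac{f_e}{\alpha c_e}\ge\frac1{\kappa\alpha}.
$$
Stirling's bound gives
$$
\int h_e=e^{k_e}k_e^{1/2-k_e}\,\Gamma(k_e)\le\sqrt{2\pi}\,e^{1/(12k_e)}.
$$
The Brascamp–Lieb inequality now gives, for every $z$,
$$
e^{-\Phi_0(z)}\le Z_G\,e^{CN\alpha}. \tag{5.3}
$$

*Step 3: upper bound on $\Phi_\theta(z_0)$.* Let $z_0$ be constant, equal to $K:=4\sqrt{\kappa\ell/\alpha}$. Let $A$ be the event that $|G_v|\le K$ at every vertex $v$. Cauchy–Schwarz along a shortest path gives
$$
\operatorname{Var}(G_v-G_{v'})=\sup_{x_R=0}\frac{(x_v-x_{v'})^2}{\alpha\sum_ef_e(\nabla_ex)^2}\le\frac\kappa\alpha\operatorname{dist}(v,v').
$$
Each segment of the walk starts at a zero of $G$. Compare $G$ along the segment with Brownian motion of variance $\kappa/\alpha$ per step. Sudakov–Fernique shows that the maximum of $|G|$ on the segment has mean at most $K/2$. Markov's inequality and Gaussian correlation then give $\mathbb P(A)\ge2^{-J}$.

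Put $X_e:=\alpha\nabla_eG$, which has variance at most $\kappa\alpha$. The event $A$ is symmetric. By Gaussian correlation, conditioning on $A$ makes $|X_e|$ stochastically smaller. Hence
$$
\mathbb E\big[\chi(X_e)-X_e^2/2\mid A\big]=\mathbb E\big[\cosh X_e-1-X_e^2/2\mid A\big]\le\mathbb E\big[\cosh X_e-1-X_e^2/2\big]\le C\alpha^2.
$$
On $A$, the vector $x=K+G$ has $s\ge0$ and $S\le2\kappa KN$. Restrict the integral to this event and apply Jensen's inequality:
$$
e^{-\Phi_\theta(z_0)}\ge Z_G\,2^{-J}\exp(-2\kappa\theta KN-CN\alpha). \tag{5.4}
$$

*Step 4: conclusion.* The factor $Z_G$ cancels when (5.3) and (5.4) are inserted into (5.2). We obtain
$$
\mathbb E_\theta S\le C\Big[\frac{1+N/\ell+N\alpha}\varepsilon+N\sqrt{\ell/\alpha}\Big].
$$
Choose $\ell=\lceil(\alpha/\varepsilon^2)^{1/3}\rceil$. $\square$

### 5.2 The Cost of High Temperature

Write $\rho:=1-\varepsilon$. Both lower bounds use unit-rate servers on a cycle, with one dispatcher for each pair of neighbors.

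**Proposition 5.2.** *Let $0<\alpha\le1$, and give each of these dispatchers rate $\rho$ and prior $(1/2,1/2)$. This network lies in $\mathcal N_4(\varepsilon)$, and for all large $N$,*
$$
\frac{\mathbb E|Q|}N\ge\frac{e^{-3}}2\min\{\varepsilon^{-1},(\alpha\varepsilon)^{-1/3}\}-1-\frac{2\alpha}\varepsilon .
$$

*Proof.* The measure $\nu_\varepsilon$ has potential
$$
\hat H(y)=2\varepsilon|y|+\frac\rho\alpha\sum_i\log\cosh\frac{\alpha(y_{i+1}-y_i)}2 .
$$
Its partial derivatives sum to $2\varepsilon N$. By rotation invariance, each has mean $2\varepsilon$.

Set $\ell:=\lceil(\alpha/\varepsilon^2)^{1/3}\rceil$ and $h:=1/(\varepsilon\ell)$, and take $N>2\ell$. Let $\psi_i:=(1-\operatorname{dist}(i,0)/\ell)^+$. Then $\sum_i\psi_i=\ell$ and $\sum_i(\psi_{i+1}-\psi_i)^2=2/\ell$. Each edge term of $\hat H$ has second derivative at most $\alpha/4$. Jensen's inequality gives
$$
\nu_\varepsilon(y_0\ge h)\ge\int e^{\hat H(y)-\hat H(y+h\psi)}\,\nu_\varepsilon(dy)\ge\exp\Big(-2\varepsilon h\ell-\frac{\alpha h^2}{4\ell}\Big)\ge e^{-3}.
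$$
Thus $M(\varepsilon)\ge e^{-3}Nh$, and $h\ge\frac12\min\{\varepsilon^{-1},(\alpha\varepsilon)^{-1/3}\}$. Apply (4.2) with $\delta=\varepsilon$ and $\mathcal E=N(2\alpha+\varepsilon^2)$. $\square$

### 5.3 Why Low Temperature Fails

Near balance, the probability of choosing a server with a small prior is a convex function of the queue difference. Fluctuations therefore send that server extra work, until its mean queue exceeds that of its neighbor. The next example adds these differences along a path. The effect resembles thermal expansion in a chain of asymmetric springs.

**Proposition 5.3.** *There are universal constants $\kappa_0\ge4$ and $c_0>0$ with the following property. For every $\varepsilon\in(0,1/2]$ and $\alpha\in(0,\infty]$, there are arbitrarily large networks of unit-rate servers in $\mathcal N_{\kappa_0}(\varepsilon)$ with*
$$
\mathbb E|Q|/N\ge c_0\min\{\alpha,1\}/\varepsilon .
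$$

*Proof.* Fix a universal constant $b\le2^{-10}$, to be chosen at the end. Put
$$
a:=\min\{\alpha,b\},\qquad L:=\lfloor ab/(4\varepsilon)\rfloor .
$$
A balanced network of unit-rate servers has $\mathbb E|Q|/N\ge\rho\ge1/2$. This covers the case $L=0$, so assume $L\ge1$.

*The network.* Take a cycle whose length $N\ge4L$ is a multiple of $2L$. On each edge, call the endpoint farther from $2L\mathbb Z$ *upper* and the other *lower*. The dispatcher of the edge has rate $\rho/2$, with prior $b$ on the upper endpoint and $1-b$ on the lower one. Give each server a private dispatcher that brings its total flow to $\rho$. All link flows are at least $b/4$, so we take $\kappa_0=4/b$.

The stationary law is invariant under rotation by $2L$ and under $i\mapsto-i$. Averages over all edges therefore equal averages over the edges $(j-1,j)$ with $1\le j\le L$. For an edge $e$, let $\eta_e$ be the upper queue length minus the lower one, and let $p_e$ be the probability of routing to the upper endpoint. Note that $\eta_e(b-p_e)\ge0$. Write $\langle\cdot\rangle$ for expectation followed by averaging over edges.

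*Step 1: flow and energy.* Put $\iota_i:=\mathbb P(Q_i=0)$. Then $\mathbb Er_i-\rho=\varepsilon-\iota_i$, and the $\iota_i$ sum to $2L\varepsilon$ over a period. Summing $\mathbb Er_i-\rho$ over $|i|<j$ gives $-\rho(\mathbb Ep_e-b)$ for $e=(j-1,j)$. Hence
$$
|\mathbb Ep_e-b|\le4L\varepsilon\le ab. \tag{5.5}
$$
Also,
$$
\sum_iQ_i(1-r_i)=\varepsilon|Q|+\frac\rho2\sum_e\eta_e(b-p_e),
$$
and by (3.1) this has mean $\rho N$. Therefore
$$
\langle\eta_e(b-p_e)\rangle\le2. \tag{5.6}
$$

For finite $\alpha$,
$$
\alpha\eta_e=\log\frac b{p_e}+\log\frac{1-p_e}{1-b}, \tag{5.7}
$$
and both terms have the sign of $b-p_e$. It follows that $(p_e-b)^2/(p_e+b)\le\alpha\eta_e(b-p_e)$. By (5.5), (5.6) and Cauchy–Schwarz, $\langle|p_e-b|\rangle^2\le6b\alpha$. For every $\alpha$, (5.5) also gives $\langle|p_e-b|\rangle\le3b$. In all cases,
$$
\langle|p_e-b|\rangle\le3\sqrt{ab}. \tag{5.8}
$$

*Step 2: queue differences are spread out.* For an edge $e$ with endpoints $i,j$, set
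$$
\Delta_e:=\mathbb E|r_i-r_j|+\iota_i+\iota_j.
$$
By (5.8) and $\varepsilon\le\sqrt{ab}$, the average of $\Delta_e$ is at most $8\sqrt{ab}$. Call $e$ *good* if $\Delta_e\le32\sqrt{ab}$. At least three quarters of the edges are good.

The process $\eta_e$ jumps by $\pm1$ at total rate at least $1/4$. Its drift has mean absolute value at most $\Delta_e$. For each integer $k$, the identity $\mathbb E\mathcal L|\eta_e-k|=0$ therefore gives $\mathbb P(\eta_e=k)\le4\Delta_e$. On a good edge,
$$
\mathbb P(|\eta_e|\ge w)\ge\frac12,\qquad w:=\frac1{2^{10}\sqrt{ab}}\ge1. \tag{5.9}
$$

*Step 3: spread creates a slope.* We claim that, with $c_1:=2^{-25}$,
$$
\mathbb E\eta_e\ge\frac{c_1}b\mathbf 1_{\{e\text{ good}\}}-4\,\mathbb E[\eta_e(b-p_e)]-2. \tag{5.10}
$$
For $\alpha=\infty$, this follows from (5.9), the identity $\eta_e=|\eta_e|-2\eta_e^-$, and the bound $\eta_e^-\le2\eta_e(b-p_e)$.

For finite $\alpha$, put $\omega_1:=\omega(p_e/b)$ and $\omega_2:=\omega\big((1-p_e)/(1-b)\big)$. Then (5.7) becomes
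$$
\alpha\eta_e=(\omega_1+\omega_2)-2\omega_2-\frac{p_e-b}{b(1-b)}. \tag{5.11}
$$
We bound the three terms in turn.

One of the logarithms in (5.7) has absolute value at least $\alpha|\eta_e|/2$, and $\omega(e^x)\ge\min\{x^2,|x|\}/3$. So on a good edge, (5.9) gives
$$
\mathbb E(\omega_1+\omega_2)\ge\frac1{24}\min\{\alpha^2w^2,\alpha w\}\ge\frac{c_1\alpha}b.
$$

The quantity $b\omega_1+(1-b)\omega_2$ is the relative entropy of Bernoulli$(b)$ with respect to Bernoulli$(p_e)$. The symmetrized relative entropy equals $\alpha\eta_e(b-p_e)$. Hence $\omega_2\le2\alpha\eta_e(b-p_e)$.

By (5.5), the mean of the last term in (5.11) has absolute value at most $2\alpha$. This proves (5.10).

*Step 4: summation.* Let $L/2\le k\le L$. At least $L/4$ of the edges between $0$ and $k$ are good. Summing (5.10) over the edges between $0$ and $k$, and using (5.6), gives
$$
\mathbb EQ_k\ge L\Big(\frac{c_1}{4b}-10\Big).
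$$
Choose $b=c_1/44$. Then at least half of the servers have mean queue length at least $L$, and $L\ge b^2\min\{\alpha,1\}/(8\varepsilon)$. $\square$

### 5.4 The Worst-Case Law

Define
$$
\mathsf W_\kappa(\alpha,\varepsilon):=\sup\Big\{\frac{\mathbb E|Q|}N:\ \text{networks in }\mathcal N_\kappa(\varepsilon)\text{ with }N\ge1/\varepsilon\Big\}.
$$
The size condition removes the term $1/(N\varepsilon)$, which is present even under complete pooling.

**Theorem 5.4.** *Fix $\kappa\ge\kappa_0$. Uniformly over $\varepsilon\in(0,1/2]$ and $\alpha\in(0,\infty]$, with constants depending only on $\kappa$,*
$$
\mathsf W_\kappa(\alpha,\varepsilon)\asymp\min\Big\{\frac1\varepsilon,\ (\alpha\varepsilon)^{-1/3}+\frac\alpha\varepsilon\Big\}.
$$
*In particular, $\inf_\alpha\mathsf W_\kappa(\alpha,\varepsilon)\asymp\varepsilon^{-1/2}$. As $\varepsilon\to0$, this order is attained exactly when $\alpha\asymp\sqrt\varepsilon$. Every fixed $\alpha$, including $\alpha=\infty$, gives order $\varepsilon^{-1}$.*

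*Proof.* The upper bound follows from (5.1) and Proposition 5.1, since $1/(N\varepsilon)\le1$ and the displayed expression is at least one.

Proposition 5.3 gives $\mathsf W_\kappa\ge c_0\min\{\alpha,1\}/\varepsilon$, which settles the case $\alpha\ge1$. For $\alpha\le1$, this bound and $\mathsf W_\kappa\ge1/2$ show that the terms subtracted in Proposition 5.2 are $O(\mathsf W_\kappa)$. Hence $\min\{\varepsilon^{-1},(\alpha\varepsilon)^{-1/3}\}=O(\mathsf W_\kappa)$ as well. Adding the two lower bounds proves the formula, and the remaining statements follow from it. $\square$

**Remark 5.5.** Take a network from Proposition 5.3 for $\alpha=\infty$, with $N\ge1/\varepsilon$. On it, JSSQ has mean queue length of order $\varepsilon^{-1}$ per server. On the same network, Reflected UAS with the balanced priors and $\alpha=\sqrt\varepsilon$ has $O(\varepsilon^{-1/2})$, by Proposition 5.1.

## 6. Discussion and Scope

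For $\beta=1$, the deterministic potential describes both the ODE equilibrium and the stationary fluctuations around it. The error bound is small at high temperature and high load. It gives no information at the benchmark point of [19], where $\alpha=20$ and $\beta=0.85$.

Theorem 3.3 applies to every $\beta$, with $m_i=\mu_i^\beta$ and $v_i=\mu_i^{1-\beta}$. For $\beta\ne1$ and unequal service rates, however, the terms $\Psi(v_i,v_i)$ cannot all be made zero by rescaling $H$. We claim no Gibbs law in that case.

Theorem 5.4 is a worst-case statement about one family of rules with balanced priors. Choosing such priors requires knowledge of the arrival and service rates. Particular networks can do much better than the worst case, and the theorem does not exclude better guarantees from other rules or from priors corrected for the slope of Section 5.3. The constants have not been optimized.
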